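# Rigid alignment of heterogeneous images in the 2-Wasserstein distance in near-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast transport-based alignment methods replace the Wasserstein distance by a surrogate that can be evaluated over all rotations with FFTs. We show that the 2-Wasserstein distance itself admits such an evaluation. For every fixed $\varepsilon>0$, we align two arbitrary nonnegative $L\times L$ images in $L^2\,\mathrm{polylog}\,L$ operations. The resulting distance is at most the cost of any pose and any transport plan, plus $\varepsilon$ times a higher moment of that plan and $\varepsilon$ pixels. Volume alignment and projection matching take $L^4\,\mathrm{polylog}\,L$ operations. The algorithm recovers the transport cost from polylogarithmically many linear filters adapted to the reference image. We also show that sliced Wasserstein alignment can lose a factor $L^{1/3}$, and that in three dimensions no such family of filters can dispense with the moment term.

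## 1 Introduction

Two images of a flexible object seldom agree after a rigid motion, so aligning them requires a measure of the deformation that remains. The 2-Wasserstein distance is a natural choice: it is the smallest root mean square displacement that turns one image into the other. It has been proposed for this purpose in cryogenic electron microscopy (cryo-EM) [3, 4].

The difficulty is its cost. A search at pixel resolution visits about $L$ rotations of an image, or $L^3$ rotations of a volume. Even with a linear-time transport solver, the search takes $L^3$ or $L^6$ operations. Euclidean alignment treats all rotations together and takes $O(L^2\log L)$ or $O(L^4)$.

Shi, Singer and Verbeke [1] attained the Euclidean complexity for images by passing to the sliced Wasserstein distance, and Mickelin, Shi, Singer and Verbeke [2] did the same for volumes. Slicing changes the objective, however. It discounts fine structure, and its minimizer can be a poor alignment in the original distance.

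Here we attain the Euclidean complexity, up to logarithmic factors, without slicing. Section 1.1 sets up the problem and Section 1.2 reviews earlier work. Section 2 states the main theorem and describes the algorithm. Section 3 gives two lower bounds, and Section 4 discusses what remains open. The proofs are in the Appendix.

### 1.1 Problem setup

Let $d\in\{2,3\}$ and $L\ge16$. An *image* is a probability measure with at most $L^d$ atoms in the unit ball of $\mathbb R^d$. For $d=3$ we also call it a volume. We assume no smoothness, no density floor and no condition on the support. Piecewise constant images are covered by subdividing each pixel.

For a coupling $\pi\in\Gamma(F,G)$ of two images, put
$$M_p(\pi)=\Big(\int|x-y|^p\,d\pi(x,y)\Big)^{1/p},\qquad W_2(F,G)=\min_{\pi\in\Gamma(F,G)}M_2(\pi).$$
We seek a rigid motion $Tx=Rx+\mathbf s$, with $R\in SO(d)$, that nearly attains
$$\mathrm{OPT}=\min_T W_2(F,TG).$$

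Arithmetic, elementary functions and random draws have unit cost. We fix a real number $q>d+2$. Positive constants $c,C$ depend only on $d$ and $q$, and may change from line to line.

### 1.2 Related works

Wasserstein alignment of density maps has been approached by Bayesian optimization [3] and by gradient descent [4]. Rao, Moscovich and Singer [5] search over rotations with a wavelet surrogate for the Earth mover's distance, in $O(L^3\log L)$ operations. For planar point sets, Cabello et al. [6] give polynomial-time approximations for the Earth mover's distance under rigid motions. Bhattacharjee, Campbell and Shome [7] solve the quadratic problem for $n$ equally weighted planar points exactly in $O(n^5)$ operations. Sliced and unsliced distances are in general only Hölder comparable [8, 9]. Linear sketches for the Earth mover's distance with logarithmic or large constant distortion appear in [11, 12].

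We use several known ideas. Peyre [13] bounded $W_2$ by a weighted negative Sobolev norm. Schild, Rao and Srivastava [14] proved that electrical flows are localized on average in every weighted graph. Evaluating an iterative algorithm at a few locations by exploring only their dependencies goes back to Parnas and Ron [16]. Rotational correlations are computed by standard harmonic analysis [19, 20]. Our contribution is a relaxation of optimal transport to which these tools apply, with an iteration count independent of the resolution and of the reference image.

## 2 This work

**Theorem 2.1.** *Let $\varepsilon\in(0,1/2]$. There is a randomized algorithm that, given images $F$ and $G$, runs in expected time*
$$L^{2d-2}(\log L)^{\varepsilon^{-C}}$$
*and returns a rigid motion $\widehat T$ and a number $\widehat U$. With probability at least $1-1/L$,*
$$W_2(F,\widehat TG)\ \le\ \widehat U\ \le\ \inf_{T}\ \inf_{\pi\in\Gamma(F,TG)}\big\{M_2(\pi)+\varepsilon M_q(\pi)\big\}+\frac{\varepsilon}{L}.\tag{1}$$

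The error in (1) scales with the deformation and the pixel size, and not with the diameter of the image. It is a relative error unless the displacements are very heavy-tailed.

**Corollary 2.2.** *Suppose that some optimal plan at some optimal pose satisfies $M_q(\pi)\le\beta\,(M_2(\pi)+1/L)$. Run with accuracy $\varepsilon/(\beta+1)$, the algorithm gives*
$$W_2(F,\widehat TG)\le(1+\varepsilon)\,\mathrm{OPT}+\varepsilon/L$$
*with probability at least $1-1/L$. For $d=2$, the time is $L^2\,\mathrm{polylog}\,L$ when $\varepsilon$ and $\beta$ are fixed. It is $L^{2+o(1)}$ when $(\beta+1)/\varepsilon\le(\log L)^c$.*

This follows by substitution in (1). The method also solves the tomographic version of the problem.

**Theorem 2.3 (Projection matching).** *Let $F$ be a planar image, $Z$ a volume, $P:\mathbb R^3\to\mathbb R^2$ a coordinate projection, and $q>4$. Theorem 2.1 holds with $TG$ replaced by $PTZ$, where $T$ ranges over the rigid motions of $\mathbb R^3$. The expected time is $L^4(\log L)^{\varepsilon^{-C}}$.*

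### 2.1 Contributions of our work

- To our knowledge, we give the first alignment algorithm that matches the Euclidean complexity up to logarithms and has a global guarantee in $W_2$ with leading constant one.
- We show that the transport cost to any fixed reference can be estimated, to the accuracy in (1), from polylogarithmically many linear measurements of the target (Theorem 2.4).
- We show that sliced alignment has no comparable guarantee, and that such measurements cannot dispense with the moment term in three dimensions (Theorems 3.1 and 3.2).

### 2.2 Algorithm

We first consider one pose at one resolution, taking the grid spacing as the unit of length. Let $\Lambda=(\mathbb Z/m\mathbb Z)^d$ with $m\ge16$, and let $|x-y|$ be the distance on the flat torus. The reference $\mu$ and the target $\nu$ are probability vectors on $\Lambda$. A parameter $\Delta\ge2$ bounds $M_q$ for the plans we compete with. The goal is an additive error that is independent of $m$ and $\Delta$. We will eventually take $\Delta$ of order $1/\varepsilon$.

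#### A norm adapted to the reference

Fix exponents $d+2<\alpha<\gamma<q$. Let $k$ be the probability vector proportional to $(1+|x|)^{-\alpha}$. Put $k_x=k(\cdot-x)$ and $w=k*\mu$.

For a grid edge $e=(x,x+e_j)$, write $\nabla\varphi(e)=\varphi(x+e_j)-\varphi(x)$. A positive vector $v$ on $\Lambda$ defines conductances $v(e)=v(x)$ and an energy $\mathcal E_v(\varphi)=\sum_e v(e)|\nabla\varphi(e)|^2$. Let $\mathcal L=\nabla^\top w\nabla$ be the Laplacian with conductances $w$. For vectors $f$ with sum zero, define the Hilbert norm
$$\|f\|_*^2=\langle k*f,\mathcal L^+(k*f)\rangle=\sup_\varphi\frac{\langle\varphi,k*f\rangle^2}{\mathcal E_w(\varphi)}=\min_{\nabla^\top u=k*f}\ \sum_e\frac{u(e)^2}{w(e)}.\tag{2}$$
The polynomial tails of $k$ let this norm account for transport across regions where $\mu$ vanishes.

#### Relaxed transport problem

We pay for short displacements exactly and charge the remaining discrepancy in the norm (2). Set
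$$\lambda=\Delta^2,\qquad r=\Delta^{(q+2)/(q-\gamma)},\qquad I=\{(x,y)\in\Lambda^2:|x-y|\le r\}.$$
Let $\zeta\le(2r+1)^d$ be the number of grid points within distance $r$ of a given one. For $i=(x,y)\in I$, put
$$\omega_i=\mu(x),\qquad \mathbf c_i=|x-y|^2,\qquad f_i=\delta_x-\delta_y.$$
We equip $\mathbb R^I$ with the inner product $\langle a,a'\rangle_\omega=\sum_i\omega_ia_ia_i'$. Note that $\sum_i\omega_i=\zeta$. Define
$$\mathcal A=\Big\{a\in[0,1]^I:\ \sum_{x}\mu(x)a_{(x,y)}\le\nu(y)\text{ for all }y\Big\},$$
$$J(a)=\langle\mathbf c,a\rangle_\omega+\lambda\Big\|\nu-\mu+\sum_i\omega_ia_if_i\Big\|_*^2,\qquad J_*=\min_{\mathcal A}J.$$
Expanding the square gives
$$J(a)=\langle \mathbf c+2\lambda b+\lambda Ka,\ a\rangle_\omega+\lambda N,\tag{3}$$
where
$$K_{ij}=\langle f_i,f_j\rangle_*,\quad (Ka)_i=\sum_jK_{ij}\omega_ja_j,\quad b_i=\langle f_i,\nu-\mu\rangle_*,\quad N=\|\nu-\mu\|_*^2.$$
The matrix $K$ does not depend on $\nu$. With $\psi_i=k*\mathcal L^+(k*f_i)$, we have
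$$b_i=\langle\psi_i,\nu\rangle-\langle\psi_i,\mu\rangle,\qquad K_{i,(x,y)}=\psi_i(x)-\psi_i(y).\tag{4}$$
Thus one Laplacian solve provides both a row of $K$ and the linear filter that measures $b_i$.

#### Sampled gradient descent

Projected gradient descent solves the relaxed problem to constant accuracy in $\Delta^C$ steps, regardless of $m$. Each step multiplies by the dense matrix $K$. Localization of electrical flows implies that every row can be replaced by $\Delta^C\log^4m$ sampled entries, with a small mean square error.

A coordinate of the last iterate then depends on only polylogarithmically many of the numbers $b_i$ and $\nu(y)$. A few random coordinates suffice to estimate (3). No sampling probability involves $\nu$, so the same filters serve every pose.

### 2.3 Computation

**Theorem 2.4.** *Put $H=(\log m)^{\Delta^{C}}$. From $\mu$ and $\Delta$ alone, one can construct in expected time $m^dH$ a random family of at most $H$ filters $\psi:\Lambda\to[-1,1]$ and a decoder with the following property. Given the numbers $\langle\psi,\nu\rangle$, the decoder returns $U\in[0,\infty]$ in time $H$. For each fixed $\nu$, with probability at least $0.9$,*
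$$W_2(\mu,\nu)\le U\le\inf\{M_2(\pi):\pi\in\Gamma(\mu,\nu),\ M_q(\pi)\le\Delta\}+C.\tag{5}$$
*Here $\inf\emptyset=\infty$. The conclusion tolerates arbitrary errors of size $m^{-\Delta^{C'}}$ in the measurements, for a constant $C'$.*

The proof is in Appendix A.

#### Fast computation over rotations

Let $\mathcal R_m\subset SO(d)$ consist of the rotations whose angle, or whose three Euler angles, are multiples of $2\pi/(16m)$. Every rotation is within $1/m$ of $\mathcal R_m$ in operator norm.

After centering both images, we try $O(\log L)$ grid spacings. For each spacing we build the filters from $F$ and correlate them with $G$ over $\mathcal R_m$. We then run the decoder at every rotation and return the pose with the smallest score. The details are in Appendix B.

## 3 Theory on the limits of slicing and of linear measurements

Let $SW_2^2(F,G)$ be the average of $W_2^2$ between the one-dimensional projections of $F$ and $G$, as in [1].

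**Theorem 3.1 (Loss from slicing).** *For all large $L$ there are planar images $F,G$ with the following properties. Some rotation of $G$ can be coupled to $F$ with all displacements at most $C/L$. Every rigid motion $T$ that minimizes $SW_2(F,TG)$ satisfies $W_2(F,TG)\ge cL^{-2/3}$.*

On these images Theorem 2.1 returns an alignment at distance $O(1/L)$.

Next, apply Theorem 2.4 at all grid spacings and a single pose. This estimates $W_2(F,G)$, to the accuracy in (1), from polylogarithmically many measurements of polylogarithmically many bits. For volumes, this is impossible if $M_q$ is replaced by $M_2$.

**Theorem 3.2 (Need for a higher moment).** *For all large $L$ there is a volume $F$ with the following property. Suppose that random functions $\psi_1,\dots,\psi_H:\mathbb R^3\to[-1,1]$ and a decoder are chosen with knowledge of $F$. Suppose that for every volume $G$, given the numbers $\int\psi_j\,dG$ with arbitrary errors at most $2^{-B}$, where $B\ge1$, the decoder returns with probability at least $3/4$ a number $U$ such that*
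$$W_2(F,G)\le U\le\tfrac43W_2(F,G)+\tfrac1{3L}.$$
*Then $HB\ge cL^{1/4}$.*

Both proofs are in Appendix C.

## 4 Discussion

Linear filters adapted to the reference, followed by a nonlinear decoder, allow the 2-Wasserstein distance to be searched over rotations with ordinary correlations.

The result has three limitations. First, the exponent of $\log L$ is very large. The theorem concerns asymptotic complexity, and the algorithm is not a practical replacement for [1, 2]. Second, (1) holds for all images, but it gives a pure $(1+\varepsilon)$ factor only under a moment condition such as that of Corollary 2.2. Theorem 3.2 does not rule out removing this condition in the plane, or by algorithms of another kind. It also leaves the range $2<q\le d+2$ open. Third, we do not treat the noise and contrast transfer functions of experimental cryo-EM data.

## Appendix A. Proof of Theorem 2.4

### A.1 Preliminaries and notation

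We may assume $\mu\ge m^{-q-d}$ everywhere. Indeed, replace a fraction $m^{-q}$ of $\mu$ by the uniform measure. The old and new references have a coupling with $M_q\le C$. By gluing couplings, it suffices to increase $\Delta$ and $U$ by a constant.

We use three published results. Here $|A|$ denotes the entrywise absolute value of a matrix $A$.

- **Localization** [14, Theorem 1.5]. For any weighted graph on $n$ vertices, the orthogonal projection $\Pi=w^{1/2}\nabla\mathcal L^+\nabla^\top w^{1/2}$ satisfies $\big\||\Pi|\big\|_{2\to2}=O(\log^2n)$.
- **Laplacian solvers** [15]. On a graph with $n$ edges, $\mathcal L^+f$ can be computed with relative error $\tau$ in the energy norm in expected time $n(\log n)^{O(1)}\log(1/\tau)$.
- **Projected gradient descent** [17, Theorem 3.1]. Let a convex function have a $\beta$-Lipschitz gradient and a minimizer $a^*$ on a closed convex set. After $n$ steps of size $1/\beta$ from $a^0$, the objective error is at most $\beta\|a^0-a^*\|^2/(2n)$.

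### A.2 Comparison of the norm with transport

**Lemma A.1.** *For all $x,y\in\Lambda$ and all $\varphi$,*
$$\langle\varphi,k_x-k_y\rangle^2\le C(1+|x-y|)^\gamma\,\mathcal E_{k_x}(\varphi).\tag{6}$$
*Consequently, if $\sigma\ge0$ is a measure on $\Lambda^2$ whose first marginal is at most $\mu$, then*
$$\Big\|\int(\delta_x-\delta_y)\,d\sigma\Big\|_*^2\le C\int(1+|x-y|)^\gamma\,d\sigma.\tag{7}$$

*Proof.* We may take $x=0$, $\varphi(0)=0$ and $\mathcal E_k(\varphi)=1$. Extend $\varphi$ periodically to $\mathbb Z^d$. For $2^j\le m$, let $Q_j=[-2^j,2^j)^d\cap\mathbb Z^d$. The largest of these cubes contains a shortest representative of every point of $\Lambda$.

The cube $Q_j$ covers each torus edge at most $2^d$ times, and $k\ge c2^{-j\alpha}$ on it. Hence $\sum_{e\subset Q_j}|\nabla\varphi(e)|^2\le C2^{j\alpha}$. For a cube $Q\subset Q_j$ of side $\ell$, on which $\varphi$ has mean $\varphi_Q$, the discrete Poincaré inequality gives
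$$\frac1{|Q|}\sum_Q|\varphi-\varphi_Q|\le C\ell^{1-d/2}\,2^{j\alpha/2}.\tag{8}$$

Apply (8) along the chain of dyadic subcubes from $Q_j$ down to a single point. Since $d\ge2$, the oscillation of $\varphi$ on $Q_j$ is at most $C(j+1)2^{j\alpha/2}$. Since $\gamma>\alpha$,
$$|\varphi(z)|\le C(1+|z|)^{\gamma/2}.\tag{9}$$

Next apply (8) along $\{0\}\subset Q_0\subset\dots\subset Q_j$. The average of $|\varphi|$ on $Q_j$ is then at most $C2^{j(\alpha-d+2)/2}$. Since $\alpha>d+2$,
$$\sum_zk(z)|\varphi(z)|\le C\sum_j2^{j(d-\alpha)}\,2^{j(\alpha-d+2)/2}\le C.\tag{10}$$
To bound $\langle|\varphi|,k_y\rangle$, use (9) where $|z|\le2|y|$. Elsewhere $k_y(z)\le2^\alpha k(z)$, and (10) applies. This proves (6).

For (7), integrate the square root of (6) against $\sigma$ and apply Cauchy–Schwarz. We have
$$\int\mathcal E_{k_x}(\varphi)\,d\sigma\le\sum_x\mu(x)\mathcal E_{k_x}(\varphi)=\mathcal E_w(\varphi),$$
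so the supremum formula in (2) gives the claim. ∎

The next lemma is a discrete form of Peyre's inequality [13].

**Lemma A.2.** *Every probability vector $\rho$ satisfies $W_2(\mu,\rho)\le C(\|\rho-\mu\|_*+1)$.*

*Proof.* Spread $k*\mu$ and $k*\rho$ uniformly over the unit cubes centered at the grid points. Call the resulting densities $\bar w$ and $\bar\rho$. The second moment of $k$ is bounded, so $W_2(\mu,\bar w)+W_2(\rho,\bar\rho)\le C$.

Let $u$ be the minimizing flow in (2) for $f=\rho-\mu$. On the cube at $x$, let the $j$th component of a vector field $\bar u$ interpolate linearly, in the $j$th coordinate, between $u(x-e_j,x)$ and $u(x,x+e_j)$. Normal components agree across faces, and $\operatorname{div}\bar u=\bar w-\bar\rho$. Neighboring values of $w$ differ by a factor at most $2^\alpha$, so
$$\int|\bar u|^2/\bar w\le C\|\rho-\mu\|_*^2.$$
The densities $\rho_t=(1-t)\bar w+t\bar\rho$ satisfy $\partial_t\rho_t+\operatorname{div}\bar u=0$ and $\rho_t\ge(1-t)\bar w$. The Benamou–Brenier bound [24] gives
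$$W_2(\bar w,\bar\rho)\le\int_0^1\Big(\int\frac{|\bar u|^2}{\rho_t}\Big)^{1/2}dt\le2\Big(\int\frac{|\bar u|^2}{\bar w}\Big)^{1/2}.\qquad∎$$

**Proposition A.3.** *There is a constant $C_1$ such that every $\nu$ satisfies*
$$W_2(\mu,\nu)\le(1+C_1/\Delta)\sqrt{J_*}+C_1.$$
*If $\pi\in\Gamma(\mu,\nu)$ has $M_q(\pi)\le\Delta$, then $J_*\le M_2(\pi)^2+C$ and $N\le N_0:=C\Delta^\gamma$, where we take $N_0\ge1$.*

*Proof.* Let $a\in\mathcal A$. Then $\rho=\nu+\sum_i\omega_ia_if_i$ is a probability vector, obtained from $\nu$ at quadratic cost $\langle\mathbf c,a\rangle_\omega\le J(a)$. Moreover, $\|\rho-\mu\|_*\le\sqrt{J(a)}/\Delta$. Lemma A.2 and the triangle inequality prove the first claim.

Given $\pi$, set $a_{(x,y)}=\pi(x,y)/\mu(x)$ on $I$. Then $a\in\mathcal A$ and $\langle\mathbf c,a\rangle_\omega\le M_2(\pi)^2$. The residual is
$$\rho-\mu=\int_{|x-y|>r}(\delta_y-\delta_x)\,d\pi.$$
By (7) and the choice of $r$, we get $\lambda\|\rho-\mu\|_*^2\le C\lambda r^{\gamma-q}\Delta^q=C$. Applying (7) to all of $\pi$ bounds $N$. ∎

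### A.3 Bounding the kernel

**Lemma A.4.** *Put $\kappa=C\zeta(1+r)^\gamma$, with $C$ large enough. As operators on $(\mathbb R^I,\langle\cdot,\cdot\rangle_\omega)$,*
$$0\preceq K\preceq\kappa,\qquad\big\||K|\big\|\le C\kappa\log^2m.$$

*Proof.* Let $i=(x_i,y_i)$. By (6) and the duality in (2), now with conductances $k_{x_i}$, there is a flow $u_i$ with
$$\nabla^\top u_i=k*f_i,\qquad\sum_e\frac{u_i(e)^2}{k_{x_i}(e)}\le C(1+r)^\gamma.$$
Define $Da=w^{-1/2}\sum_i\omega_ia_iu_i$, a map into the unweighted $\ell^2$ space on edges. Since $\sum_i\omega_ik_{x_i}=\zeta w$, Cauchy–Schwarz gives
$$\frac1{w(e)}\Big(\sum_i\omega_i|a_i||u_i(e)|\Big)^2\le\zeta\sum_i\omega_ia_i^2\,\frac{u_i(e)^2}{k_{x_i}(e)}.$$
Summing over $e$ shows that $\|D\|^2\le\big\||D|\big\|^2\le\kappa$.

Finally, $K_{ij}=u_i^\top\nabla\mathcal L^+\nabla^\top u_j$, so $K=D^*\Pi D$. This proves the first claim. Entrywise, $|K|\le|D|^*|\Pi||D|$, so localization proves the second. ∎

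### A.4 The decoder and its error

The constraints defining $\mathcal A$ split into blocks of $\zeta$ coordinates, one block for each $y$. On a block, the projection of a vector $g$ onto $\mathcal A$ has coordinates
$$\min\{1,\max\{0,g_i-\vartheta\}\},\tag{11}$$
where $\vartheta\ge0$ is the smallest value that makes the block feasible. It can be found by sorting, and it depends on $\nu$ only through $\nu(y)$.

The gradient of $J$ is $\mathbf c+2\lambda(b+Ka)$, which is $2\lambda\kappa$-Lipschitz. Consider the iteration
$$a^0=0,\qquad a^{t+1}=\operatorname{Proj}_{\mathcal A}\Big(a^t-\kappa^{-1}\big(\tfrac{\mathbf c}{2\lambda}+b+Ka^t\big)\Big).\tag{12}$$
For $n=\lceil10\lambda\kappa\zeta\rceil\le\Delta^C$, we have $0\le J(a^n)-J_*\le0.1$. The map in (12) is nonexpansive, because $0\preceq K\preceq\kappa$.

**Sampling the kernel.** Let $B_i=\sum_j(|K_{ij}|+1)\omega_j$. Lemma A.4 gives
$$\|B\|_\omega\le\big(\big\||K|\big\|+\zeta\big)\sqrt\zeta\le\Delta^C\log^2m.\tag{13}$$
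Independently for each $i\in I$ and each $0\le t\le n$, draw $s$ independent indices $j_1,\dots,j_s$ with probabilities $(|K_{ij}|+1)\omega_j/B_i$. Set
$$(K^{(t)}a)_i=\frac{B_i}{s}\sum_{l=1}^s\frac{K_{ij_l}}{|K_{ij_l}|+1}\,a_{j_l}.$$
For fixed $a\in[0,1]^I$, this is an average of $s$ independent unbiased estimates of $(Ka)_i$, each bounded by $B_i$. Therefore
$$\mathbb E\|(K^{(t)}-K)a\|_\omega\le\|B\|_\omega/\sqrt s.\tag{14}$$

Let $\tilde a^t$ follow (12), with $K^{(t)}$ in place of $K$ at step $t$. Then $\tilde a^t\in\mathcal A$ is independent of $K^{(t)}$. Nonexpansiveness gives
$$\|\tilde a^{t+1}-a^{t+1}\|_\omega\le\|\tilde a^t-a^t\|_\omega+\kappa^{-1}\|(K^{(t)}-K)\tilde a^t\|_\omega.$$
Hence
$$\mathbb E\|\tilde a^n-a^n\|_\omega\le\frac{n\|B\|_\omega}{\kappa\sqrt s}.\tag{15}$$

**Estimating $N$.** As in [18], take independent vectors $g_1,\dots,g_s$ of random signs on the edges. Put
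$$\chi_l=k*\mathcal L^+\nabla^\top(w^{1/2}g_l),\qquad\widehat N=\frac1s\sum_l\langle\chi_l,\nu-\mu\rangle^2.$$
The number $\langle\chi_l,\nu-\mu\rangle$ is the inner product of $g_l$ with a fixed vector of squared length $N$. Thus $\mathbb E\widehat N=N$ and $\operatorname{Var}\widehat N\le2N^2/s$.

**The output.** Draw $i_1,\dots,i_s$ independently with probabilities $\omega_i/\zeta$, and set
$$\widehat J=\frac\zeta s\sum_l\tilde a^n_{i_l}\big(\mathbf c+2\lambda b+\lambda K^{(n)}\tilde a^n\big)_{i_l}+\lambda\widehat N.$$
If $\widehat N>2N_0$, return $U=\infty$. Otherwise return
$$U=(1+C_1/\Delta)\sqrt{\max\{\widehat J+1,0\}}+C_1.$$

Suppose that $N\le3N_0$. Since $b=A^*(\nu-\mu)$ and $K=A^*A$ for the map $Aa=\sum_i\omega_ia_if_i$, we have $\|b\|_\omega\le\sqrt{\kappa N}\le\Delta^C$. In particular, $J$ is $\Delta^C$-Lipschitz on $\mathcal A$. The quantity $\mathbb E|\widehat J-J(a^n)|$ has four contributions:

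1. Sampling the indices $i_l$ contributes at most $\sqrt{\zeta/s}\,\|\mathbf c+2\lambda|b|+\lambda B\|_\omega$.
2. Replacing $K^{(n)}$ by $K$ contributes at most $\lambda\sqrt{\zeta/s}\,\|B\|_\omega$, by (14).
3. Replacing $\widehat N$ by $N$ contributes at most $\lambda N\sqrt{2/s}$.
4. Replacing $J(\tilde a^n)$ by $J(a^n)$ contributes at most $\Delta^C$ times the bound (15).

By (13), their sum is at most $\Delta^C\log^2m/\sqrt s$. Choose $s=\lceil\Delta^{C_2}\log^4m\rceil$ with $C_2$ large. Markov's inequality gives $|\widehat J-J_*|\le1/2$ with probability at least $0.99$.

For every $\nu$, Chebyshev's inequality gives $|\widehat N-N|\le N/4$ with probability at least $0.99$. We now check (5) on these events.

If $N>3N_0$, the output is $\infty$, and so is the infimum in (5), by Proposition A.3. If $N\le3N_0$, the same proposition gives $W_2(\mu,\nu)\le U$. If a coupling with $M_q(\pi)\le\Delta$ exists, then $N\le N_0$, so the output is finite and
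$$U\le(1+C_1/\Delta)(M_2(\pi)+C)+C_1\le M_2(\pi)+C.$$
The last step uses $M_2(\pi)\le\Delta$.

### A.5 Complexity and precision

We evaluate only the coordinates on which $\widehat J$ depends, drawing each sample when it is first needed and storing it.

By (11), a coordinate of $\tilde a^{t+1}$ requires one value $\nu(y)$, at most $\zeta$ values $b_i$, and at most $\zeta(s+1)$ coordinates of $\tilde a^t$. The whole computation therefore involves at most
$$Cs\,(\zeta(s+1))^{n+1}\le(\log m)^{\Delta^C}$$
coordinates. This dependency structure is determined by $K$, $\omega$ and the random draws, without reference to $\nu$. By (4), building it takes one Laplacian solve and two convolutions for each row visited. The filters are the visited $\psi_i$, the indicators of the visited points $y$, and the $\chi_l$.

Since $w\ge cm^{-\alpha}$, the energy norm and the supremum norm on vectors of sum zero agree up to a factor $m^C$. The filters and the numbers $K_{ij}$, $b_i$, $B_i$ are therefore bounded by $(m\Delta)^C$. We rescale the filters to take values in $[-1,1]$.

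In the supremum norm, the projection (11) is 2-Lipschitz in $g$ and $m^{q+d}$-Lipschitz in $\nu(y)$. A negative measured value of $\nu(y)$ is replaced by zero. With the sampled indices held fixed, each step is thus $(m\Delta)^C$-Lipschitz in all its numerical inputs. Errors of size $\tau$ in the measurements and the solves change $\widehat J$ and $\widehat N$ by at most $(m\Delta)^{C(n+1)}\tau$. For $\tau=m^{-\Delta^{C'}}$ with $C'$ large, this is below $0.01$, which is within the slack left in Section A.4.

Because of the added 1 in $B_i$, errors in the solves change each sampling distribution by at most $(m\Delta)^C\tau$ in total variation. The exact and approximate constructions can therefore be coupled to draw the same indices with probability at least $0.99$. The total failure probability is below $0.1$, and the factor $\log(1/\tau)$ is absorbed in $H$. ∎

## Appendix B. Proof of Theorems 2.1 and 2.3

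### B.1 Correlation with a filter

Let $\Theta(y)=\sum_{x\in\mathbb Z^d}e^{-|x-y|^2}$. Let $S$ be the Markov kernel that sends $y\in\mathbb R^d$ to $x\bmod m$ with probability $e^{-|x-y|^2}/\Theta(y)$. Its displacement has bounded $q$th moment. For a filter $\psi$ and a measure $G$,
$$\langle\psi,SG\rangle=\int\Psi\,dG,\qquad\Psi(y)=\Theta(y)^{-1}\sum_{x\in\mathbb Z^d}\psi(x\bmod m)\,e^{-|x-y|^2}.$$
The function $\Theta$ is periodic, is positive on $\mathbb R^d$, and has an entire extension. Hence $\Psi$ extends holomorphically to a strip $|\operatorname{Im}y|\le c_0$, where $|\Psi|\le C$. Truncating the sums evaluates $\Psi$ to accuracy $\tau$ in time $\mathrm{polylog}(1/\tau)$.

**Lemma B.1.** *Let $\Psi:\mathbb R^d\to\mathbb R$ have these extension and evaluation properties. Let $G$ be a probability measure with $n_G$ atoms in the ball of radius $m$. The numbers $\int\Psi(Ry)\,dG(y)$, for all $R\in\mathcal R_m$, can be computed to accuracy $\tau$ in time $(n_G+m^{2d-2})\log^C(m/\tau)$.*

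*Proof.* Put $\ell=\lceil C\log(m/\tau)\rceil$ and use polar or spherical coordinates, allowing negative radii. Consider radii of modulus at most $m+1$. Uniformly in $R$, the function $\Psi(Ry)$ is holomorphic and bounded in a strip of width $c$ in the radius, and in a strip of width $c/m$ in each angle.

Choose a uniform product grid whose steps are of order $1/\ell$ times these widths, and at most $1/(8\ell)$ times them. Take the number of angular steps per turn to be a multiple of $16m$. By Cauchy's estimate, interpolation in one coordinate at $\ell$ consecutive surrounding nodes has error at most $C8^{-\ell}$. The interpolation weights have absolute sum at most $2^\ell$. Tensor interpolation therefore has error at most $C2^{-\ell}$.

Distribute each atom according to its interpolation weights. This replaces $G$ by a signed measure $G'$ on the grid, independent of $R$, with total variation at most $8^\ell$. From now on it suffices to approximate $\Psi$ to accuracy $16^{-\ell}$.

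For $d=2$, the required numbers are sums of cyclic correlations on $O(m\ell)$ circles. One FFT correlation per circle computes them.

For $d=3$, let $X_1,X_2,X_3$ be the standard generators of rotations. On a grid sphere of radius $\varrho$, the function
$$(t_1,\dots,t_j)\mapsto\Psi(\varrho\,e^{t_1X_{i_1}}\cdots e^{t_jX_{i_j}}u),\qquad u\in\mathbb S^2,$$
is holomorphic and bounded for $|t_i|\le c/(mj)$. The spherical Laplacian is $X_1^2+X_2^2+X_3^2$. By Cauchy's estimate, its $j$th power applied to $\Psi(\varrho\,\cdot)$ is bounded by $(Cmj)^{2j}$. Taking $j$ to be a small multiple of $l/m$ shows that the spherical harmonic component of degree $l$ has $L^2$ norm at most $Ce^{-cl/m}$. We may thus truncate at degree $n=O(m\ell)$.

The remaining steps are the standard separated transforms [19, 20]. Product quadrature gives the harmonic coefficients of $\Psi$ in $O(n^3)$ operations per sphere. Its error is at most a polynomial in $n$ times the truncation and evaluation errors. The harmonic moments of $G'$ cost the same. Summing over the $O(n)$ spheres expresses the correlation as
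$$\sum_{l\le n}\ \sum_{|a|,|b|\le l}E^l_{ab}D^l_{ab}(R)$$
in $O(n^4)$ operations, where the $D^l$ are Wigner matrices. For each of the $O(m)$ values of the middle Euler angle, a sum over $l$ and a two-dimensional Fourier transform take $O(n^3)$ operations. ∎

### B.2 The search over poses

Translate $F$ and $G$ so that both have mean zero. They then lie in the ball of radius 2. Put $\eta=c\varepsilon\le1/10$ and $\Delta=1/\eta+C$. Consider the spacings
$$h=2^j\eta/L,\qquad0\le j\le\lceil\log_2(5L)\rceil.$$

For each $h$, dilate the images by $1/h$ to obtain $F_h$ and $G_h$, and let $m=\lceil16/h\rceil$. The dilated images and their rotations lie in the ball of radius $m/8$, which embeds isometrically in the torus. Let $\mu$ be $F_h$ rounded to the grid, and let $\nu_R=S(RG_h)$.

Construct the filters of Theorem 2.4 for $\mu$. Use Lemma B.1 to measure $\nu_R$ for all $R\in\mathcal R_m$. Let $U_{h,R}$ be the median output of $C\log(L/\varepsilon)$ independent repetitions. There are $O((L/\varepsilon)^3\log L)$ pairs $(h,R)$. With probability at least $1-1/L$, all the medians satisfy (5).

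Rounding and applying $S$ change $W_2$ by at most a constant $C_3$. Hence every score $h(U_{h,R}+C_3)$ is an upper bound on $W_2(F,RG)$. We return the smallest score and its pose, with the centering undone. This proves the first inequality in (1).

For the second, fix $T$ and $\pi\in\Gamma(F,TG)$. Subtracting the mean displacement gives a coupling $\pi'$ of $F$ and a rotation $R_*G$, with
$$M_2(\pi')\le M_2(\pi),\qquad M_q(\pi')\le\min\{2M_q(\pi),4\}.$$
One of the spacings satisfies
$$\eta\,(M_q(\pi')+1/L)\le h\le2\eta\,(M_q(\pi')+1/L).$$
Choose $R\in\mathcal R_m$ within $1/m$ of $R_*$. Changing the rotation, rounding and applying $S$ turn $\pi'$ into a coupling of $\mu$ and $\nu_R$ with $M_p\le M_p(\pi')/h+C$ for $p=2,q$. In particular, its $M_q$ is at most $\Delta$. By (5), the score of $(h,R)$ is at most
$$M_2(\pi')+Ch\le M_2(\pi)+2C\eta\,\big(2M_q(\pi)+1/L\big).$$
The constant here does not depend on $\Delta$. Choosing $c$ small in $\eta=c\varepsilon$ proves (1).

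Finally, $m\le CL/\varepsilon$. Up to a factor $(\log L)^{\varepsilon^{-C}}$, building the filters costs $L^d$, the correlations cost $L^{2d-2}$, and decoding costs $L^{d(d-1)/2}$. This proves Theorem 2.1.

For Theorem 2.3, center $F$ and $Z$ and use the planar filters, with $\nu_R=S(PRZ_h)$ for $R\in\mathcal R_m\subset SO(3)$. The function $\Psi\circ P$ on $\mathbb R^3$ satisfies the hypotheses of Lemma B.1. The projection $P$ preserves mean zero and does not increase distances, so the rest of the proof is unchanged. ∎

## Appendix C. Proof of Theorems 3.1 and 3.2

### C.1 Proof for the loss from slicing

The example uses the fact that, near a regular planar density, $SW_2$ behaves like a Sobolev norm of order $-3/2$ [10].

Fix a nonzero smooth function $\chi:\mathbb R\to[0,1]$ supported in $(1/4,1/2)$. Put $n=L^{2/3}$ and $a=A/L$, where $A$ is a large constant chosen below. In polar coordinates $(\varrho,\phi)$, let
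$$u=\chi(\varrho)\cos2\phi,\qquad v=\chi(\varrho)\cos(n\varrho)\cos2\phi.$$
On the unit disk, define
$$f=\tfrac1\pi+au+\tfrac1{20}v,\qquad g=\tfrac1\pi+au-\tfrac1{20}v.$$
For large $L$, these are probability densities with mean zero, bounded below by $1/5$. Obtain $F$ and $G$ by collecting the mass of each pixel at one of its points in the disk. This moves mass by at most $3/L$.

We have $f-R_{\pi/2}g=2au$. On each circle about the origin, the two densities have equal mass, are bounded below, and differ by $O(a)$. Monotone rearrangement in the angle moves each point by $O(a)$. This proves the first claim.

In every direction, the projections of $f$ and $g$ agree outside $[-1/2,1/2]$ and are bounded below inside it. The Benamou–Brenier bound for their linear interpolation bounds their $W_2$ distance by a constant times the $L^2$ distance between their cumulative distribution functions. The Fourier slice theorem then gives
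$$SW_2^2(f,g)\le C\int_{\mathbb R^2}|\hat v(\xi)|^2|\xi|^{-3}\,d\xi,\qquad\hat v(\xi)=\int v(x)e^{-i\xi\cdot x}dx.$$
On $|\xi|\le n/2$, integration by parts and $\hat v(0)=0$ give $|\hat v(\xi)|\le C|\xi|n^{-3}$. On the complement we use Plancherel's theorem. Thus $SW_2(f,g)\le Cn^{-3/2}=C/L$, with $C$ independent of $A$.

Let $Tx=R_\theta x+\mathbf s$ minimize $SW_2(F,TG)$. Then $SW_2(f,Tg)\le C/L$. Comparing means gives $|\mathbf s|\le C/L$, and hence $SW_2(f,R_\theta g)\le C/L$. With $e_\phi=(\cos\phi,\sin\phi)$, we have
$$x_1^2-x_2^2=\frac2\pi\int_0^{2\pi}\cos2\phi\,\langle x,e_\phi\rangle^2\,d\phi.$$
It follows that
$$\frac CL\ \ge\ \int(x_1^2-x_2^2)(f-R_\theta g)\,dx=c\,a(1-\cos2\theta)+O(n^{-2}).$$
For $A$ large, this forces $\cos2\theta\ge0$. The function $v/n$ is $C$-Lipschitz, and
$$\int\frac vn\,(f-R_\theta g)\,dx=\frac{(1+\cos2\theta)\|v\|_2^2}{20n}+O(a/n)\ge\frac cn.$$
Therefore $W_2(F,TG)\ge c/n-C/L$, which is at least $cL^{-2/3}$ for large $L$. ∎

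### C.2 Proof for the need for a higher moment

We use the Boolean hidden matching problem [21], in the perfect matching form of [22]. Let $n$ be a multiple of 4. Alice holds $z\in\{0,1\}^n$. Bob holds a perfect matching of the indices and a bit $w_{ij}$ for each matched pair. Either $w_{ij}=z_i\oplus z_j$ for all pairs, or $w_{ij}\ne z_i\oplus z_j$ for all pairs. Deciding which, with shared randomness and success probability $3/4$, requires $\Omega(\sqrt n)$ bits of one-way communication from Alice. Our construction is a geometric version of a reduction used for matching size in [23].

**The reference.** Take the largest such $n$ with $1280n^2\le L$. Put $r=80n$ and $\ell=8rn=r^2/10$. For $0\le i<n$ and $b\in\{0,1\}$, put $p_{ib}=4r(2i+b)$. Define the *wires*
$$A_{ib}=\{(t,p_{ib},r):t=0,\dots,\ell\},\qquad B_{ib}=\{(p_{ib},t,-r):t=0,\dots,\ell\}.$$
Distinct wires are at distance at least $2r$. The *site* $(p_{jb'},p_{ib},0)$ is at distance $r$ from $A_{ib}$ and $B_{jb'}$, which we call adjacent to it. It is at distance more than $4r$ from every other wire. Let $F_0$ put unit mass on each point of each wire. Its total mass is $4n(\ell+1)$.

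**The target.** Call the $2n$ wires $A_{iz_i}$ and $B_{iz_i}$ *active*. Alice removes the atom with $t=0$ from each active wire. For each matched pair in both orders $(i,j)$, and each $b$, Bob adds a unit mass at the site between $A_{ib}$ and $B_{j,b\oplus w_{ij}}$. He adds $2n$ units in all. Call the resulting measure $G_0$.

Suppose that $w_{ij}\ne z_i\oplus z_j$ for all pairs. Adjacency is then a bijection between the active wires and the occupied sites. On each active wire, move the nearest atom to the site and shift the preceding atoms by one step. The total quadratic cost is at most $2n(r^2+\ell)=2.2\,nr^2$.

Suppose instead that $w_{ij}=z_i\oplus z_j$ for all pairs. Then $n$ occupied sites lie between two active wires, and $n$ lie between two inactive wires. Define
$$\varphi=\begin{cases}0&\text{on active wires},\\ r^2&\text{at occupied sites between active wires},\\ 4r^2&\text{on inactive wires},\\ 5r^2&\text{at occupied sites between inactive wires}.\end{cases}$$
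The distances above give $\varphi(y)-\varphi(x)\le|x-y|^2$ for $x\in\operatorname{supp}F_0$ and $y\in\operatorname{supp}G_0$. Every coupling therefore costs at least $\int\varphi\,d(G_0-F_0)=6nr^2$.

**The protocol.** Normalize the masses and divide all lengths by $L\ge2\ell$. This gives volumes $F$ and $G$ in the unit ball. In the first case $W_2(F,G)<2.35/L$, and in the second $W_2(F,G)>3.8/L$. Since $\frac43\cdot2.35+\frac13<3.8$, the assumed decoder distinguishes the two cases.

Both players know $F$, and they share the random filters. Alice sends the contribution of her removed atoms to each measurement, using $O(HB)$ bits. Bob adds the other contributions and decodes. Hence $HB\ge c\sqrt n\ge cL^{1/4}$. ∎
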